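# Deep Neural Newsvendor: A Short Proof of the Excess Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the feature-based newsvendor problem solved by empirical risk minimization over a deep ReLU network. Han, Hu, and Shen (2023) show that, with high probability, its excess risk is of order $n^{-\beta/(2\beta+p)}$ up to logarithms, however the network is split between width and depth. Their proof imports an approximation theorem, a pseudo-dimension theorem, and a covering theorem. We give a short proof whose only non-elementary input is Warren's count of polynomial sign patterns. An empirical risk minimizer has to be compared with its competitors only on the sample, and there two ReLU neurons reproduce a discontinuous gate exactly. With gates, approximation reduces to long multiplication and to reading one digit of an inner product. The proof covers the same networks, needs no feature density, and saves a factor $\sqrt{\log n}$ over the original argument. We also show by example that the logarithmic factor and the loss constant in the original statement need correction in some cases.

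## 1. Introduction

A newsvendor who observes features before ordering should order a conditional quantile of demand. Han et al. (2023) learn this quantile by fitting a deep neural network (DNN) to $n$ observations. Their main result (Theorem 2 of the arXiv version, to which we refer throughout) concerns a $\beta$-Hölder quantile function of $p$ features. It bounds the excess risk, with probability at least $1-\delta$, by

$$
2\sqrt2\,(b\bar D+h\mathcal B)\left(C_1(s+1)^4p^{s+1}(\log n)^2\,n^{-\frac{\beta}{2\beta+p}}+\sqrt{\frac{\log(1/\delta)}{n}}\right). \tag{1}
$$

Here $s=\lceil\beta\rceil-1$, $b$ and $h$ are unit costs, and $\bar D$ and $\mathcal B$ bound the demand and the order. The network has width of order $N\log(8N)$ and depth of order $M\log(8M)$, and only the product $NM$ is prescribed.

Most of the work behind (1) lies in one imported fact: such a network can resolve $(NM)^2$ cells of the feature space. The known constructions perform a digital computation with continuous functions. They have separate modules for locating a cell, interpolating stored values, extracting bits, and approximating products, and they must handle the regions where a step is smoothed.

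We avoid this by letting the competitor depend on the sample. On a finite set, the gate $v\,\mathbf 1\{u\ge0\}$ is exactly a difference of two ReLUs, so we may compute with exact floors. One routine, $(y,v)\mapsto\lfloor y\rfloor v$, then locates the cell, decodes the Taylor coefficients, and evaluates the monomials. On the statistical side, we count the rounded networks on $2n$ points directly and symmetrize once. The whole proof is in Appendix A.2.

For every $N$ and $M$, our logarithmic factor is $\log(8N)\log(8M)\sqrt{\log n}$, whereas the original argument yields $\log(8N)\log(8M)\log n$. We recover (1) for the fixed-width and fixed-depth designs and, for every $N$ and $M$, for networks of exactly the prescribed width and depth and a suitable size (Corollary 1). We depart from the literal statement in two places, and in both we show that it is false as printed:

- The factor $(\log n)^2$ fails when $N=M$ and every layer has full width. Our exponent $5/2$ is then the best possible (Proposition 2).
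- The number $b\bar D+h\mathcal B$ must be enlarged if negative orders are allowed and $b>h$ (Remark 1).

## 2. Literature Review

Our proof draws on three streams of work.

The first concerns the feature-based newsvendor and quantile regression. Ban and Rudin (2019) analyze linear and kernel rules. Han et al. (2023) derive (1) from Theorem 3.3 of Jiao et al. (2023), the pseudo-dimension bound of Bartlett et al. (2019), and Theorem 12.2 of Anthony and Bartlett (1999). We use none of these results. Faster rates under a lower bound on the demand density are known (e.g., Padilla et al. 2022). Fan et al. (2022) prove lower bounds for network estimators by making the network fit noise, which is also the idea of our Proposition 2.

The second stream concerns approximation. Local Taylor polynomials were used by Yarotsky (2017). Packing many digits into one weight goes back to Bartlett et al. (1998) and was applied to approximation by Yarotsky (2018). Rates for arbitrary width and depth, including the storage of $N^2$ numbers per layer, are due to Shen et al. (2020) and Lu et al. (2021), on whom Jiao et al. (2023) build. Yang (2024) and Nagler and Langer (2026) sharpen these rates.

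The closest work on simplification is Nagler (2026), which streamlines the standard modules and attains the optimal uniform rate with bounded weights. That construction retains piecewise-linear interpolation, bit extraction, monomial networks, and smoothing at cell boundaries as separate parts. We keep the common plan of locating a cell, retrieving coefficients, and evaluating a polynomial. Our construction is shorter because (1) requires neither uniform approximation by a single ReLU network nor control of the weights.

The gate is the GaLU unit of Fiat et al. (2019). Imitating a threshold by two steep ReLUs is folklore; see Kong et al. (2025), who study threshold networks. Gating a value by a binary selector appears in Daubechies et al. (2021), and multiplication through binary digits in Liang and Srikant (2017). Our contribution is to run the entire comparison with exact gates on the sample, together with the short lookup of Lemma 6.

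The third stream concerns uniform deviations. Lemma 2 is the layer-by-layer count of Bartlett et al. (1998), stopped before it is converted into a dimension. Lemma 3 is the classical ghost-sample argument with a quadratic offset, as in Liang et al. (2015). We claim no novelty for these two lemmas, but we prove both.

## 3. The Newsvendor Model with Feature Data

### 3.1. Loss and Excess Risk

The observations $\boldsymbol Z_i=(\boldsymbol X_i,D_i)$, $i=1,\dots,n$, are independent copies of a feature–demand pair $(\boldsymbol X,D)$. Ordering $q$ against demand $d$ costs
$$L(q,d)=b(d-q)^++h(q-d)^+,$$
which is $\mu$-Lipschitz in $q$ for $\mu=\max\{b,h\}$. The risk $\mathcal R(f)=\mathbb E L(f(\boldsymbol X),D)$ is minimized by $f_\rho\geq 0$, the conditional quantile of demand at level $\rho=b/(b+h)$.

Write $P$ for expectation under the law of $(\boldsymbol X,D)$ and $P_n$ for the sample average. Put
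$$g_f(\boldsymbol x,d)=L(f(\boldsymbol x),d)-L(f_\rho(\boldsymbol x),d),$$
so that the *excess risk* $\mathcal R(f)-\mathcal R(f_\rho)$ equals $Pg_f$.

**Assumption 1.** *The demand lies in $[0,\bar D]$.*

**Assumption 2.** *The features lie in $[0,1]^p$. For some $\beta>0$ and $B_0\le\mathcal B$, with $s=\lceil\beta\rceil-1$, the partial derivatives of $f_\rho$ of order at most $s$ are bounded by $B_0$. Those of order $s$ are $(\beta-s)$-Hölder with constant $B_0$ in the Euclidean norm.*

These are the assumptions of Han et al. (2023) without the absolute continuity of the law of $\boldsymbol X$.

### 3.2. The DNN Solution

Let $\sigma(y)=\max\{y,0\}$. For positive integers $N$ and $M$, set

$$
\mathcal W_0=38(s+1)^2p^{s+1}N,\qquad \mathcal W=\mathcal W_0\lceil\log_28N\rceil,\qquad \mathcal D=21(s+1)^2M\lceil\log_28M\rceil+2. \tag{2}
$$

The width $\mathcal W$ and the depth $\mathcal D$ are those of Han et al. (2023). Fix any fully connected ReLU architecture with $\mathcal D$ hidden layers, each having between $\mathcal W_0$ and $\mathcal W$ neurons. Its size $\mathcal S$ is the number of weights and biases, whose values are unrestricted. Counting them gives

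$$
(NM)^2\le\mathcal S\mathcal D\le2(\mathcal W\mathcal D)^2. \tag{3}
$$

Let $\mathcal F$ consist of the networks with this architecture that map $[0,1]^p$ into an order range $I$. We treat two ranges at once:

- $I=[0,\mathcal B]$, with $\Lambda=b\bar D+h\mathcal B$;
- $I=[-\mathcal B,\mathcal B]$, with $\Lambda=b\bar D+\mu\mathcal B$.

In both cases $0\le L\le\Lambda$ on $I\times[0,\bar D]$, so $|g_f|\le\Lambda$ whenever $f$ takes values in $I$.

The DNN solution $\hat f$ is any measurable choice of a member of $\mathcal F$ whose empirical risk is within $1/n$ of the infimum. This includes exact minimizers when they exist.

## 4. Theoretical Guarantees: The High-Probability Bound

We split the excess risk so that the competitor has to be a network only on the sample.

**Lemma 1.** *If $f^\circ$ agrees at $\boldsymbol X_1,\dots,\boldsymbol X_n$ with a member of $\mathcal F$, then $P_ng_{\hat f}\le P_ng_{f^\circ}+1/n$, and*

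$$
\mathcal R(\hat f)-\mathcal R(f_\rho)\le\underbrace{\sup_{f\in\mathcal F}(P-P_n)g_f}_{\text{stochastic error}}+\underbrace{\mu\|f^\circ-f_\rho\|_\infty}_{\text{approximation error}}+\frac1n .
$$

### 4.1. Stochastic Error: Counting Rounded Networks

Round each $f\in\mathcal F$ up to $\bar f=(\mathcal B/n)\lceil nf/\mathcal B\rceil$, which still takes values in $I$. Put $H=6\mathcal S\mathcal D\log n$.

**Lemma 2.** *If $n\ge\max\{\mathcal S,44\}$, the functions $\bar f$, $f\in\mathcal F$, have at most $e^H$ distinct restrictions to any $2n$ points.*

**Lemma 3.** *Let $\mathcal G$ be a countable, uniformly bounded family of measurable functions with at most $e^H$ restrictions to any $2n$ points. For every $\lambda>0$,*

$$
\xi:=n\lambda\sup_{g\in\mathcal G}\big\{(P-P_n)g-\lambda(P+P_n)g^2\big\}\qquad\text{satisfies}\qquad\mathbb Ee^{\xi}\le e^H .
$$

Markov's inequality now produces the constant $2\sqrt2$ in (1).

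**Theorem 1 (Stochastic Error).** *Let $n\ge\max\{\mathcal S,44\}$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}(P-P_n)g_f\le2\sqrt2\,\Lambda\sqrt{\frac{H+\log(1/\delta)}{n}}+\frac{2\mu\mathcal B}{n}.
$$

### 4.2. Approximation Error: Exact Arithmetic on the Sample

**Definition 1 (Gated Network).** A *gate* outputs $v\,\mathbf 1\{u\ge0\}$, where $u$ and $v$ are affine functions of the preceding layer. A *gated network* consists of layers of gates followed by an affine output map. Its depth is the number of layers, and its width is the largest number of gates in a layer.

A gate can copy a value ($u=0$) or test an inequality ($v=1$), and affine operations between layers cost nothing. Depths add when networks are composed, and widths add when they run in parallel. Below, stated widths and depths are upper bounds, and $[k]=\{0,\dots,k-1\}$.

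**Lemma 4.** *On any given finite set of inputs, a gated network agrees with a ReLU network of the same depth and twice the width.*

Two routines suffice for the construction.

**Lemma 5 (Long Multiplication).** *For every integer $m\ge1$, a gated network of width $5N$ and depth $m$ computes $(y,v)\mapsto\lfloor y\rfloor v$ for $0\le y<(2N)^m$ and $v\in\mathbb R$.*

**Lemma 6 (Table Lookup).** *Let $J=NM$ and $Q=(2N)^m\ge J$, where $m\geq1$ is an integer. Every table $T:[J^2]\to[Q]$ is computed by a gated network of width $10N$ and depth $4mM$.*

Applying them to local Taylor polynomials gives the competitor.

**Proposition 1.** *Suppose that Assumption 2 holds and $(NM)^{2/p}\ge4$. There is a measurable $f^\circ:[0,1]^p\to[0,\mathcal B]$ that agrees on each finite set with some member of $\mathcal F$ and satisfies*

$$
\|f^\circ-f_\rho\|_\infty\le3\cdot2^\beta(s+1)^2p^{s+1}B_0\,(NM)^{-2\beta/p}.
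$$

### 4.3. Balancing the Two Errors

**Theorem 2 (High-Probability Excess Risk Bound).** *Suppose that Assumptions 1 and 2 hold and $NM=\lfloor n^{p/(2p+4\beta)}\rfloor$. There is an $n_0$, depending only on $b,h,\bar D,\mathcal B,B_0,\beta,p$, such that for all $n\ge n_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R(\hat f)-\mathcal R(f_\rho)\le2\sqrt2\,\Lambda\left(3\sqrt{\frac{\mathcal S\mathcal D\log n}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\right). \tag{4}
$$

*Moreover, for a universal constant $C_1$,*

$$
3\sqrt{\frac{\mathcal S\mathcal D\log n}{n}}\le C_1(s+1)^4p^{s+1}\log(8N)\log(8M)\sqrt{\log n}\;n^{-\frac{\beta}{2\beta+p}}. \tag{5}
$$

**Corollary 1.** *In the setting of Theorem 2, the bound (1) holds with a universal $C_1$, and with $\Lambda$ as the loss constant, in each of the following cases.*

*(a) $\min\{N,M\}\le e^{\sqrt{\log n}}$. This includes the fixed-width and fixed-depth designs.*

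*(b) $N$ and $M$ are arbitrary and $\mathcal S\le2\mathcal W_0\mathcal W\mathcal D$. This includes the architecture with $\mathcal W$ neurons in the first hidden layer and $\mathcal W_0$ in the others.*

The stochastic term of Han et al. (2023) is $\sqrt{\mathcal S\mathcal D\log(\mathcal S)\log(n)/n}$, so (4) improves on it for every architecture above. In passing from that term to (1), their proof replaces the factor $\log^2(8N)\log^2(8M)$ in $(\mathcal W\mathcal D)^2$ by a single logarithm. Section 5.2 shows that the resulting bound can fail.

**Remark 1.** We have $\Lambda=b\bar D+h\mathcal B$ unless negative orders are allowed and $b>h$. In that case (1) can fail for some minimizers. Let $D\equiv0$ and let $X$ be uniform on $[0,1]$. With probability $2^{-n}$, all observed features lie in $[0,1/2]$. Then $-2\mathcal B\sigma(x-1/2)$ is an empirical minimizer with excess risk $b\mathcal B/4$. For $\delta=2^{-n-1}$, however, (1) tends to $2\sqrt{2\log2}\,(b\bar D+h\mathcal B)$, which is smaller when $\bar D/\mathcal B$ and $h/b$ are small.

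## 5. Extensions and Sharpness

Nothing in this section is needed for Theorem 2.

### 5.1. A Faster Rate in Expectation

Let $\|\cdot\|_2$ denote the $L^2$ norm under the law of $\boldsymbol X$.

**Assumption 3.** *There are $c_1,c_2,\delta_0>0$ such that*

*(i) $Pg_f\le c_2\|f-f_\rho\|_2^2$ whenever $\|f-f_\rho\|_\infty\le\delta_0$;*

*(ii) $Pg_f\ge c_1\|f-f_\rho\|_2^2$ whenever $f$ takes values in $I$.*

**Theorem 3 (Expected Excess Risk Bound).** *In the setting of Theorem 2 and under Assumption 3, for all large $n$,*

$$
\mathbb E\big[\mathcal R(\hat f)-\mathcal R(f_\rho)\big]\le C\log^2(8N)\log^2(8M)\log(n)\,n^{-\frac{2\beta}{2\beta+p}},
$$

*where $C$ does not depend on $n$, $N$, or $M$.*

### 5.2. Limits of the Two Bounds

**Proposition 2.** *Let $p=\beta=b=h=B_0=1$ and $\bar D=\mathcal B=3$, and let every hidden layer have $\mathcal W$ neurons. There are a fixed distribution satisfying Assumptions 1, 2, and 3(i), with $X$ uniform, and a constant $c>0$ with the following property. Along a sequence of sample sizes with $N=M=n^{1/12}$,*

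$$
\mathbb P\left(\mathcal R(\hat f)-\mathcal R(f_\rho)\ge c\,n^{-1/3}\,\frac{(\log n)^{5/2}}{\log\log n}\right)\longrightarrow1 .
$$

For this design, (5) is of order $n^{-1/3}(\log n)^{5/2}$. Its logarithmic exponent is therefore sharp, and (1) fails.

The example also shows that Assumption 3(ii) cannot simply be omitted, as it is in Theorem 3 of Han et al. (2023). The proof there replaces the fitted loss at $\boldsymbol Z_i$ by its conditional mean given $\boldsymbol X_i$, although $\hat f$ depends on $D_i$.

## 6. Conclusion

The excess risk bound for the deep neural newsvendor follows from a sign count, one symmetrization, and exact arithmetic on the sample. Theorem 2 uses only that the loss is bounded and Lipschitz in the decision, so its proof applies to other losses with these properties. The argument relies on unrestricted weights, as the original model allows. For networks with bounded weights, constructions such as that of Nagler (2026) are still needed.

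---

# Appendix

## A.1. Auxiliary Result

**Theorem A.1 (Warren 1968).** *Let $\pi_1,\dots,\pi_m$ be real polynomials of degree at most $k$ in $S$ variables, where $k\geq1$ and $m\geq S$. As $\theta$ ranges over $\mathbb R^S$, the vector $(\mathbf 1\{\pi_i(\theta)>0\})_{i\le m}$ takes at most $(4ekm/S)^S$ values.*

Warren counts sign vectors without zeros. To obtain the form above, choose one $\theta$ for each value and subtract a sufficiently small positive constant from every polynomial.

## A.2. Proofs for Section 4

**Proof of Lemma 1.** The member of $\mathcal F$ in question has the same empirical risk as $f^\circ$, which gives the first claim. For the second, write $Pg_{\hat f}=(P-P_n)g_{\hat f}+P_ng_{\hat f}$ and use $g_{f^\circ}\le\mu\|f^\circ-f_\rho\|_\infty$. ∎

**Proof of Lemma 2.** Reveal, one layer at a time, which neurons are active at each of the $2n$ points. Once this is known for the layers before layer $\ell$, the input to each neuron of layer $\ell$ at each point is a fixed polynomial of degree at most $\ell$ in the $\mathcal S$ parameters. The same holds for the output, with $\ell=\mathcal D+1\le\mathcal S$.

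Revealing a hidden layer takes at most $2n\mathcal W\le4n^2$ signs. The values of $\bar f$ are determined by the $4n^2$ indicators $\mathbf 1\{f(\boldsymbol x_i)>j\mathcal B/n\}$, $-n\le j<n$. By Theorem A.1 with $m=4n^2$ and $k=\mathcal S$, each of the $\mathcal D+1$ rounds has at most $(16en^2)^{\mathcal S}\le n^{3\mathcal S}$ outcomes. The total is at most $n^{3\mathcal S(\mathcal D+1)}\le e^H$. ∎

**Proof of Lemma 3.** Draw an independent second sample $(\boldsymbol Z_i')$ and independent uniform signs $\epsilon_i$. Write $g_i=g(\boldsymbol Z_i)$ and $g_i'=g(\boldsymbol Z_i')$. Apply Jensen's inequality, and then swap $\boldsymbol Z_i$ with $\boldsymbol Z_i'$ whenever $\epsilon_i=-1$. This gives

$$
\mathbb Ee^\xi\le\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\exp\big\{\lambda\epsilon_i(g_i'-g_i)-\lambda^2(g_i'^2+g_i^2)\big\}.
$$

Given both samples, the supremum is at most a sum of $e^H$ or fewer products. Each product has mean at most $1$ over the signs, because $\cosh t\le e^{t^2/2}$ and $(g_i'-g_i)^2/2\le g_i'^2+g_i^2$. ∎

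**Proof of Theorem 1.** Since $C([0,1]^p)$ is separable, we may replace $\mathcal F$ by a countable uniformly dense subset without changing the supremum. Apply Lemmas 2 and 3 to $\mathcal G=\{g_{\bar f}\}$, whose members are bounded by $\Lambda$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sup_f(P-P_n)g_{\bar f}\le2\lambda\Lambda^2+\frac{H+\log(1/\delta)}{n\lambda}.
$$

Choose $\lambda$ to minimize the right side, and use $|g_f-g_{\bar f}|\le\mu\mathcal B/n$. ∎

**Proof of Lemma 4.** On the given inputs, each gate sees finitely many pairs $(u,v)$. Choose $c\ge\max|v|$, and then $\lambda>0$ so large that $\lambda u\le-2c$ whenever $u<0$. For all these pairs,

$$
v\,\mathbf 1\{u\ge0\}=\sigma(\lambda u+c+v)-\sigma(\lambda u+c),
$$

since both arguments are nonnegative if $u\ge0$ and nonpositive otherwise. Replace every gate in this way, absorbing the subtraction into the next affine map. ∎

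**Proof of Lemma 5.** Let $A=2N$ and start with $z=0$. For $i=m-1,\dots,0$, one layer performs the simultaneous updates

$$
y\leftarrow y-A^i\sum_{a=1}^{A-1}\mathbf 1\{y\ge aA^i\},\qquad z\leftarrow z+A^i\sum_{a=1}^{A-1}v\,\mathbf 1\{y\ge aA^i\}.
$$

Before this step $0\le y<A^{i+1}$, so the first sum is the base-$A$ digit of $y$ in position $i$. Hence the final $z$ is $v$ times the integer part of the original $y$. A layer uses $2(A-1)$ gates for the sums and three to copy $y,v,z$, and $2A+1\le5N$. ∎

**Proof of Lemma 6.** Write the input as $k=aJ+c$ with $a,c\in[J]$, and write $c=iM+j$ with $i\in[N]$ and $j\in[M]$. With $(\boldsymbol e_i)_{i\in[N]}$ the standard basis of $\mathbb R^N$, define

$$
\boldsymbol w_a=\sum_{i'\in[N]}\sum_{j'\in[M]}T(aJ+i'M+j')\,Q^{j'}\boldsymbol e_{i'},\qquad\boldsymbol\phi_c=Q^{-j}\boldsymbol e_i .
$$

Then $y=\boldsymbol w_a^\top\boldsymbol\phi_c$ lies in $[0,Q^M)$, and $T(k)$ is its units digit in base $Q$:

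$$
T(k)=\lfloor y\rfloor-Q\lfloor y/Q\rfloor. \tag{A.1}
$$

The network first finds $a=\lfloor k/J\rfloor$, and hence $c=k-aJ$, in $m$ layers of width $5N+1$ by Lemma 5. With $\boldsymbol\phi_{-1}=\boldsymbol w_{-1}=\boldsymbol 0$, it then evaluates in turn the telescoping sums

$$
\boldsymbol\phi_c=\sum_{t\in[J]}(\boldsymbol\phi_t-\boldsymbol\phi_{t-1})\,\mathbf 1\{c\ge t\},\qquad y=\sum_{t\in[J]}(\boldsymbol w_t-\boldsymbol w_{t-1})^\top\boldsymbol\phi_c\,\mathbf 1\{a\ge t\}. \tag{A.2}
$$

For fixed $t$, the differences in parentheses are constant vectors, so every term costs one gate. Each sum has $NM$ terms and is accumulated over $M$ layers, $N$ terms at a time. Another $N+2$ gates per layer copy the partial sum and the values still needed.

Finally, two parallel copies of Lemma 5 evaluate (A.1) in $mM$ layers. The width is at most $10N$, and the depth is $m+2M+mM\le4mM$. ∎

**Proof of Proposition 1.** Set

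$$
J=NM,\qquad R=\lfloor J^{2/p}\rfloor-1,\qquad m=2(s+1)\lceil\log_28M\rceil,\qquad Q=(2N)^m.
$$

Then $R\ge J^{2/p}/2$ and $Q\ge J^{2(s+1)}\ge\max\{J,R+1,R^\beta\}$.

For $\boldsymbol x\in[0,1]^p$, let $\boldsymbol\nu=\lfloor R\boldsymbol x\rfloor$ coordinatewise, and let $\boldsymbol t=R\boldsymbol x-\boldsymbol\nu\in[0,1)^p$. The index $k=\sum_{i=1}^p\nu_i(R+1)^{i-1}$ lies in $[J^2]$ and determines $\boldsymbol\nu$. Taylor's theorem at $\boldsymbol\nu/R$ gives

$$
\Big|f_\rho(\boldsymbol x)-\sum_{|\boldsymbol\alpha|\le s}c_{\boldsymbol\alpha}(k)\,\boldsymbol t^{\boldsymbol\alpha}\Big|\le p^{s+1}B_0R^{-\beta},\qquad c_{\boldsymbol\alpha}(k)=\frac{\partial^{\boldsymbol\alpha}f_\rho(\boldsymbol\nu/R)}{\boldsymbol\alpha!\,R^{|\boldsymbol\alpha|}}\in[-B_0,B_0].
$$

The sum has at most $(s+1)p^s$ terms. A gated network evaluates it in three steps.

1. Compute $\boldsymbol\nu$ by $p$ parallel copies of Lemma 5. Both $\boldsymbol t$ and $k$ are affine in $(\boldsymbol x,\boldsymbol\nu)$.
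2. For all $\boldsymbol\alpha$ in parallel, use Lemma 6 to look up an integer $T_{\boldsymbol\alpha}(k)\in[Q]$ such that $B_0(2T_{\boldsymbol\alpha}(k)/Q-1)$ is within $2B_0/Q$ of $c_{\boldsymbol\alpha}(k)$.
3. Using Lemma 5, multiply this approximate coefficient by $\lfloor Qt_i\rfloor/Q$ for each of the at most $s$ factors $t_i$ of $\boldsymbol t^{\boldsymbol\alpha}$. Then sum over $\boldsymbol\alpha$.

Each multiplication adds at most $B_0/Q$ to the error of its term. The total error is therefore at most

$$
p^{s+1}B_0R^{-\beta}+(s+1)p^s(s+2)B_0/Q\le3(s+1)^2p^{s+1}B_0R^{-\beta},
$$

and $R^{-\beta}\le2^\beta J^{-2\beta/p}$. Including $p$ gates that carry $\boldsymbol x$ or $\boldsymbol t$, the width is at most $11(s+1)p^{s+1}N\le\mathcal W_0/2$. The depth is at most

$$
m+4mM+sm\le10(s+1)^2M\lceil\log_28M\rceil<\mathcal D .
$$

Let $f^\circ$ be the output clipped to $[0,\mathcal B]$. Clipping does not increase the error, because $0\le f_\rho\le\mathcal B$. Given a finite set, add copying layers to reach depth $\mathcal D-1$, apply Lemma 4, and append the clipping layer $\sigma(y)-\sigma(y-\mathcal B)$. After padding with idle neurons, this is a member of $\mathcal F$ that agrees with $f^\circ$ on the set. ∎

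**Proof of Theorem 2 and Corollary 1.** Put $\varepsilon_n=n^{-\beta/(2\beta+p)}$, so that $\frac12\sqrt n\,\varepsilon_n\le NM\le\sqrt n\,\varepsilon_n$. Then (2) and (3) give (5). They also show that, for large $n$, the conditions of Theorem 1 and Proposition 1 hold for all admissible $N$ and $M$. By these two results and Lemma 1, with probability at least $1-\delta$,

$$
\mathcal R(\hat f)-\mathcal R(f_\rho)\le2\sqrt2\,\Lambda\left(\sqrt{\frac{6\mathcal S\mathcal D\log n}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\right)+c\,\varepsilon_n,
$$

where $c$ depends only on $\mu,\mathcal B,B_0,\beta,p$. By (3), $\sqrt{\mathcal S\mathcal D\log n/n}\ge\frac12\varepsilon_n\sqrt{\log n}$. Raising $\sqrt6$ to $3$ therefore absorbs the last term once $n\ge n_0$, which proves (4).

In case (a) of the corollary, $\log(8N)\log(8M)$ is at most a universal multiple of $(\log n)^{3/2}$. In case (b), $\mathcal S\mathcal D\le2\mathcal W_0\mathcal W\mathcal D^2$, so (5) holds with $\sqrt{\log(8N)}$ in place of $\log(8N)$. Either way, the logarithmic factor is at most a universal multiple of $(\log n)^2$. ∎

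## A.3. Proofs for Section 5

Both proofs use one more consequence of Lemma 3. Let $n\ge\max\{\mathcal S,44\}$ and $0<\lambda\le1/(5\Lambda)$. Apply the lemma to the functions $\psi=g-2\lambda g^2$, with $g=g_{\bar f}$ as in the proof of Theorem 1. Since $\psi^2\le2g^2$,

$$
(P-P_n)\psi-\lambda(P+P_n)\psi^2\ge(P-P_n)g-4\lambda Pg^2.
$$

Undoing the rounding costs at most $(2+8\lambda\Lambda)\mu\mathcal B/n$. Hence there is a random variable $\xi$ with $\mathbb Ee^\xi\le e^H$ such that

$$
(P-P_n)g_f\le4\lambda Pg_f^2+\frac{\xi}{n\lambda}+\frac{4\mu\mathcal B}{n}\qquad\text{for all }f\in\mathcal F. \tag{A.3}
$$

**Proof of Theorem 3.** Assumption 3(ii) gives $Pg_f^2\le(\mu^2/c_1)Pg_f$. Take $\lambda=\min\{1/(5\Lambda),c_1/(8\mu^2)\}$ in (A.3). Jensen's inequality gives $\mathbb E\xi\le H$, and the function $f^\circ$ of Proposition 1 does not depend on the sample. Therefore, by Lemma 1,

$$
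\tfrac12\,\mathbb EPg_{\hat f}\le Pg_{f^\circ}+\frac{H}{n\lambda}+\frac{4\mu\mathcal B+1}{n}.
$$

Assumption 3(i) and Proposition 1 give $Pg_{f^\circ}=O(\varepsilon_n^2)$, and (5) bounds $H/n$. ∎

**Proof of Proposition 2.** Constants in this proof are absolute.

*The distribution.* Let $a_k=1/k!$, and let $E_k=[a_{k+1},a_k)$, which has length $\ell_k=ka_{k+1}$. At stage $k$ choose an integer $N=N_k$ and set

$$
M=N,\quad n=N^{12},\quad K=N\lceil\log_28N\rceil,\quad r=\lfloor\log_2K\rfloor,\quad V=rK^4,\quad\gamma_k=\sqrt{V/n}.
$$

Then $\mathcal W=38K$, $\mathcal D=21K+2$, $H\le C_0V$, and $\gamma_k\asymp n^{-1/3}(\log n)^{5/2}$. Let $N_k$ grow so fast that $\ell_k\ge1/\log\log n$ and the numbers $\eta_k=\gamma_k/20$ are decreasing and at most $1/8$.

Take $X$ uniform on $[0,1]$. Given $X\in E_k$, let $D$ have density $1/2$ on $[0,1]$, $\eta_k$ on $[1,2]$, and $1/2-\eta_k$ on $[2,3]$. Then $f_\rho\equiv1$. If $F$ is the conditional distribution function, the conditional excess cost of ordering $q\in[-3,3]$ is $\int_1^q(2F(t)-1)\,dt$. This lies between $\eta_k(q-1)^2$ and $(q-1)^2/2$, so Assumptions 1, 2, and 3(i) hold. Since $|g_f|\le|f-1|\le4$, splitting the feature space at $a_{k+1}$ gives

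$$
Pg_f^2\le Pg_f/\eta_k+16\ell_k/k\qquad\text{for }f\in\mathcal F. \tag{A.4}
$$

*The competitors.* Cut $E_k$ into $V$ equal half-open cells. For any union $U$ of cells, a gated network computes $1+\mathbf 1_U$ as follows.

1. By Lemma 5 in base $2K$, find the cell index and write it as $ri+j$ with $i\in[K^4]$ and $j\in[r]$. This takes nine layers.
2. By Lemma 6 with $(K,K,2)$ in place of $(N,M,m)$, look up an integer $T(i)<2^r$ whose $j$th bit records whether cell $ri+j$ lies in $U$. This takes $8K$ layers.
3. Form $y=2^{-j}T(i)$ by a telescoping sum as in (A.2), extract the bit $\lfloor y\rfloor-2\lfloor y/2\rfloor$, and multiply it by $\mathbf 1\{x\ge a_{k+1}\}-\mathbf 1\{x\ge a_k\}$. This takes three layers. Then add $1$.

The width is at most $10K+2\le\mathcal W/2$, and the depth is $8K+12<\mathcal D$. As in Proposition 1, $1+\mathbf 1_U$ agrees on the sample with a member of $\mathcal F$.

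*The gain from fitting noise.* Let $\zeta_i=|D_i-1|-|D_i-2|\in[-1,1]$. For a cell $C$, put $Y_C=\sum_i\zeta_i\mathbf 1\{X_i\in C\}$. Take $U$ to be the union of the cells with $Y_C>0$. Lemma 1 gives

$$
-P_ng_{\hat f}\ge G-\frac1n,\qquad G:=\frac1n\sum_CY_C^+ .
$$

The mean number of observations per cell is $\tau=n\ell_k/V=\ell_k/\gamma_k^2$, which exceeds $1$ for large $k$. Given $X_i\in E_k$, the variable $\zeta_i$ has mean $-\eta_k$ and second moment at least $7/8$. Thus $\mathbb EY_C=-\eta_k\tau\ge-\sqrt\tau/20$, and the variance $v$ of $Y_C$ is at least $\tau/2$.

The fourth central moment of $Y_C$ is at most $3v^2+4v\le11v^2$. Hölder's inequality then gives $\mathbb E|Y_C-\mathbb EY_C|\ge\sqrt{v/11}\ge\sqrt\tau/5$. It follows that $\mathbb EY_C^+\ge\sqrt\tau/10-\sqrt\tau/20$, and so $\mathbb EG\ge\gamma_k\sqrt{\ell_k}/20$.

Changing one observation changes $G$ by at most $2/n$, so the Efron–Stein inequality gives $\operatorname{Var}G\le2/n$. Since $n\gamma_k^2\ell_k\to\infty$, we have $G\ge\gamma_k\sqrt{\ell_k}/40$ with probability tending to one.

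*The cost of that gain.* Apply (A.3) with $\lambda=160C_0\gamma_k/\sqrt{\ell_k}$, which tends to zero. With probability at least $1-e^{-H}$ we have $\xi\le2H$, and then $\xi/(n\lambda)\le\gamma_k\sqrt{\ell_k}/80$. Since $Pg_{\hat f}\ge0$, with probability tending to one,

$$
4\lambda Pg_{\hat f}^2\ge\frac{\gamma_k\sqrt{\ell_k}}{80}-\frac{13}{n}.
$$

For large $k$ this implies $Pg_{\hat f}^2\ge c'\ell_k$ with $c'>0$, and (A.4) yields $Pg_{\hat f}\ge c'\eta_k\ell_k/2$. The claim follows from $\eta_k\asymp n^{-1/3}(\log n)^{5/2}$ and $\ell_k\ge1/\log\log n$. ∎
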